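# One Frame for All Traffic: Near-Optimal Latency with Few Fractions in Bidirectional Multi-Hop Networks with Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider buffer-aided networks of arbitrary topology in which files are infinitely divisible and a fraction must be fully received before it is forwarded. Links are bidirectional, full-duplex, and free of interference and propagation delay. When each link may carry only $q$ fractions, low latency depends on timing them to match the traffic and the channels. We show that one timing pattern, or *frame*, can replace all such tailored schedules.

From symmetric nominal capacities, we construct a frame with $O(\kappa q\varepsilon^{-3}\log^{14}(2\Gamma))$ slots per link, where $\Gamma$ is the ratio of the total to the smallest nominal capacity. After scaling in time, it attains the latency of the best $q$-fraction routing schedule within a factor $1+\varepsilon$. This holds simultaneously for all traffic matrices and all actual capacities between $1/\kappa$ and $1$ times the nominal ones. With network coding, the same frame completes any single multicast within $1+\varepsilon$ of the slowest individually optimized $q$-fraction unicast.

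A logarithmic increase in the number of slots is unavoidable. For symmetric capacities, we also identify the latency attainable with polylogarithmically many slots, up to polylogarithmic factors, as a generalized Laplacian eigenvalue. Finally, we apply the frame to quasi-static Nakagami-$m$ fading.

## I. INTRODUCTION

### A. Background and Motivation

A store-and-forward network reduces latency by cutting files into fractions, so that several hops work at once. Yang, Haenggi, and Xiao [1] studied this for a tandem network with parallel channels. Their local scheme sends one fraction over each channel. Their global scheme divides every fraction again at every relay, using the capacities of all remaining hops, and obtains a lower latency.

The global scheme spends two resources together: more fractions, and more information about the network. It is natural to ask how far the first can replace the second. The question is harder in a mesh with many flows, for two reasons:

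(i) A tailored schedule can cross any number of hops with one fraction per link, but different flows need incompatible transmission times on the same link.

(ii) Equal synchronous slots need no tailoring, but data then advances by at most one hop per slot. The number of slots must be at least the hop diameter, which can be linear in the number of nodes.

Since each fraction requires its own header and decoding, we want a fixed slot pattern with few slots that is as fast as every tailored one.

### B. Related Works

Fraction sizes for one transfer along a line were optimized in [1], in work on communication pipelines [2], and in lot streaming [3]. For general topologies, completion times were studied for one flow [4], for prescribed paths [5], for multiple unicasts [6], and recently for broadcast [7]. In those models a link may transmit in every round. Flows over a given timetable were treated in [8], and timetables with few departures per edge that preserve connectivity were designed in [9].

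The closest results in spirit concern oblivious routing, where one set of routes serves all demands with a polylogarithmic loss in congestion [10], also under hop constraints [11]. The closest in technique are hop-constrained expander hierarchies [12] and low-step flow emulators [13], which shortcut flows for edge lengths fixed in advance. They do not limit the number of departure times on a link. In our problem, moreover, the lengths are slot durations chosen by the competing schedule.

Our proofs borrow several ideas. Lemma 2 uses the cut-matching game [16] and two-phase routing [17]. Lemma 3 combines region growing [18], sparse covers [19], boundary-linked decompositions [14], and partitioning along potentials as in [15]. Lemma 4 follows the way paths are shortcut through a hierarchy in [12], [13]. The random delay in Theorem 1 goes back to [5], and Theorem 3 follows the embedding method of [20].

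### C. Objective and Contributions

Our objective is to determine how much latency is lost when transmission times are fixed before the traffic and the exact capacities are known. Under the model of Sec. II, we obtain the following results.

- One periodic frame matches every $q$-fraction routing schedule within a factor $1+\varepsilon$, for every traffic matrix (Theorem 1). For fixed $\varepsilon$ and bounded capacity uncertainty, it needs only a factor polylogarithmic in $\Gamma$ more slots.
- With network coding, the same frame serves every single multicast session, and the relays need only local channel information (Corollary 1).
- In some networks with $n$ nodes, a frame that stays within a constant factor needs $\Omega(q\log n)$ slots (Theorem 2).
- For symmetric capacities and polylogarithmically many slots, the latency of any traffic matrix is an explicit eigenvalue, up to polylogarithmic factors (Theorem 3).

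## II. System Model and Problem Formulation

### A. System Model

The network is a connected undirected multigraph $(V,E)$ without loops, with $n\ge2$ nodes. Each edge $e$ has a nominal capacity $C_e>0$ and provides two *links*, one in each direction. All links can operate at once, and propagation delay is neglected. We write

$$\Gamma\triangleq\frac{\sum_eC_e}{C_{\min}},\qquad \ell\triangleq\lceil\log_2n\rceil+2,\qquad \mu\triangleq\log_2(2\Gamma). \tag{1}$$

Since $n\le2\Gamma$, we have $\ell=O(\mu)$. All implied constants are absolute.

Actual capacities are constant during a transfer. They are *$\kappa$-admissible*, for $\kappa\geq 1$, if each link of $e$ has a capacity in $[C_e/\kappa,C_e]$. The two directions may differ. Unless admissible capacities are mentioned, the actual capacities are the nominal ones.

As in [1], files are infinitely divisible, and a fraction is forwarded only after its complete reception. Buffers are unlimited. Unlike [1], we impose no service order, and a relay may repack the data it holds.

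A *frame* of length $T$ gives each link finitely many *slots*, which are intervals of positive length in $[0,T]$ with disjoint interiors. On a link of capacity $c$, slot $I$ carries one fraction of size at most $c|I|$. A *route* is a walk with a slot for each step, such that each slot starts no earlier than the previous one ends.

A frame *delivers* a traffic matrix $D$ if there are weighted routes, of total weight $D(s,t)$ from each $s$ to each $t\ne s$, that respect all slot sizes. Scaling a frame in time scales the deliverable traffic by the same factor.

### B. Problem Formulation

**Definition 1** (End-to-End Latency). *The latency $\tau(\mathcal F,D)$ is the infimum of the lengths of the scaled copies of frame $\mathcal F$ that deliver $D$. The optimal latency $\tau_q(D)$ is its infimum over frames with at most $q$ slots per link. For one unit file from $s$ to $t$, we write $\tau_q(s,t)$.*

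Thus $\tau_q$ describes a global allocation, whose frame and routes are chosen with full knowledge of the traffic and the actual capacities. We seek one frame, depending on neither, that competes with it.

For a function $\phi$ on the nodes and an edge $e$ joining $u$ and $v$, let $\nabla\phi(e)\triangleq|\phi(u)-\phi(v)|$. For $X\subseteq V$, define the energy

$$\mathcal E_X(\phi)\triangleq\sum_{e\text{ inside }X}C_e\,\nabla\phi(e)^2=\phi^{\mathsf T}L_X\phi, \tag{2}$$

where $L_X$ is the Laplacian of the subgraph induced by $X$. We omit the subscript when $X=V$. For node weights $w$, we write $w(S)\triangleq\sum_{v\in S}w(v)$.

## III. Traffic Allocation for Multi-Hop Networks

We begin with a frame that has one slot per link. From it we build frames for well-connected parts of the network, and then for the whole network.

### A. Latency with One Fraction per Link

The *sweep* of $\phi:X\to\mathbb R$ gives each link $u\to v$ inside $X$ with $\phi(u)<\phi(v)$ the slot $[\phi(u)-\min\phi,\ \phi(v)-\min\phi]$. Its length is $\max\phi-\min\phi$.

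**Lemma 1.** *Let $b=L_X\phi$. The sweep of $\phi$ supports routes that take $|b(v)|$ out of each node with $b(v)<0$ and bring $b(v)$ into each node with $b(v)>0$. Moreover, $\tau_1(s,t)$ equals the effective resistance $R(s,t)$ for the conductances $C_e$.*

*Proof.* Filling all slots gives an acyclic flow with net inflow $b$. Decompose it into paths. Consecutive slots on a path meet end to start, so every path is a route. The potential of the unit current from $s$ to $t$ then gives $\tau_1\le R$.

Conversely, consider a route from $s$ to $t$ with edges $e_i$ and slots $I_i$, in a frame of length $T$. By the Cauchy–Schwarz inequality,

$$(\phi(t)-\phi(s))^2\le T\sum_i\frac{\nabla\phi(e_i)^2}{|I_i|}. \tag{3}$$

If $\phi(t)-\phi(s)=1$, the sum may be restricted to steps on which $\phi$ increases. Summing over the routes of a unit file, with one slot per link, gives $1\le T\mathcal E(\phi)$. The minimum of this energy is $1/R$. □

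For a tandem network, $R=\sum_h(\sum_kC_{h,k})^{-1}$, which is the local-allocation latency in [1, Theorem 1].

### B. Frames for Well-Connected Parts

A set $X$ is *$\gamma$-expanding* for positive weights $w$ if

$$\mathcal E_X(\phi)\ge\gamma\min_{a\in\mathbb R}\sum_{v\in X}w(v)(\phi(v)-a)^2\quad\text{for all }\phi. \tag{4}$$

Inside such a set, a few fixed sweeps serve all traffic bounded by $w$.

**Lemma 2.** *Let $X$ be $\gamma$-expanding for $w$, where $w\ge\nu>0$ on $X$ and $w(X)\le3n\nu$. There is a frame on the links inside $X$, with $O(\ell^2)$ slots per link and length $O(\ell^3/\gamma)$, that delivers every traffic matrix on $X$ in which each node $v$ sends at most $w(v)$ and receives at most $w(v)$.*

The proof is in Appendix A.

The next lemma covers the network by expanding sets. Their boundaries are described by edge lengths $z$, and the sets remain expanding when the energy of these boundaries is added to the node weights.

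**Lemma 3.** *For every nonzero $d:V\to\mathbb R_+$, there are edge lengths $z\ge0$ and $\ell$ partitions of $V$ such that, with*

$$d'(v)\triangleq\sum_{e\ni v}C_ez_e^2,\qquad \nu\triangleq\frac{d(V)}n,\qquad w\triangleq d+d'+\nu, \tag{5}$$

*the following hold:*

*(i) $d'(V)\le d(V)/2$.*

*(ii) Every part is $\gamma$-expanding for $w$, where $\gamma=10^{-6}\ell^{-5}$.*

*(iii) Any two nodes at $z$-distance less than $3$ share a part in some partition.*

*(iv) If $d(V)\le C_{\min}/n$, then $z=0$.*

The proof is in Appendix B.

### C. A Frame for the General Network

The traffic that equal slots cannot handle consists of small amounts that cross many hops quickly. We formalize it as follows.

**Definition 2** (Light System). *Consider finitely many weighted nonempty walks. Each step has a positive label, and the labels of each walk sum to at most $1$. The system is $\alpha$-light if, for each link of each edge $e$ and each $a>0$, the steps on that link with label at most $a$ have total weight at most $\alpha C_ea$.*

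A frame *serves* a system if it delivers the weight of every walk from its first node to its last, by any routes.

**Lemma 4.** *There is a frame $\mathcal F_0$, with $S_0=O(\ell^3\mu)$ slots per link and length $T_0=O(\ell^9\mu)$, that serves every $1$-light system.*

*Proof.* Let $d_1(v)\triangleq\sum_{e\ni v}C_e$. At level $j$, apply Lemma 3 to $d_j$, and let $d_{j+1}$ be the resulting $d'$. Stop at the first level $J$ with $z=0$. Since $d_1(V)=2\Gamma C_{\min}$, properties (i) and (iv) give $J=O(\mu)$.

Lemma 2 applies to every part, because $w(V)\le\frac52n\nu$. *Stage $j$* goes through the $\ell$ partitions of level $j$ in turn, and runs the frames of the parts of each partition in parallel. It has $O(\ell^3)$ slots per link and length $O(\ell^9)$. By (iii), it delivers every traffic matrix whose pairs are at $z$-distance less than $3$ and in which each node sends and receives at most $d_j+d_{j+1}$. Let $\mathcal F_0$ consist of the stages $1,\dots,J$ followed by $J,\dots,1$.

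We prove by downward induction that the stages $j,\dots,J,J,\dots,j$ serve every $1$-light system in which at most $d_j(v)$ starts, and at most $d_j(v)$ ends, at each node $v$. Every $1$-light system meets this condition for $j=1$, by taking $a=1$. For $j=J$, all $z$-distances vanish, so stage $J$ suffices.

Let $j<J$, and let $z$ be the lengths of level $j$. Give a step on edge $e$ the *mass* $z_e$ if its label is at most $z_e$, and mass $0$ otherwise. Since the labels sum to at most $1$, the $z$-length of any subwalk exceeds its mass by at most $1$. Walks of mass less than $2$ thus have $z$-length less than $3$, and we send them directly in the first copy of stage $j$.

For a walk of mass $M\ge2$, lay out the masses of its steps as consecutive intervals of $[0,M]$. Draw $u$ uniformly from $(0,1)$. The *core* runs from the step containing $u$ to the step containing $M-u$, both included. The remaining prefix and suffix each have mass less than $1$, and hence $z$-length less than $2$. Divide the weight of the walk among the finitely many outcomes according to their probabilities.

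A step begins the core with probability at most its mass. On a link of $e$, the steps of positive mass have total weight at most $C_ez_e$, by lightness. The cores starting at $v$ therefore have total weight at most

$$\sum_{e\ni v}z_e\cdot C_ez_e=d_{j+1}(v). \tag{6}$$

The same holds for the cores ending at $v$. The cores are again $1$-light, so the inner stages serve them by induction.

The prefixes and the direct walks together send at most $d_j$ and receive at most $d_j+d_{j+1}$, so they fit in the first copy of stage $j$. The suffixes send at most $d_{j+1}$ and receive at most $d_j$, so they fit in the last copy. Joining the routes of each prefix, core, and suffix completes the induction. □

Lemma 4 loses a polylogarithmic factor in time. This loss can be confined to a small portion of the frame, because $q$ very short slots carry very little traffic.

**Theorem 1.** *For every network, integer $q\ge1$, $\kappa\ge1$, and $\varepsilon\in(0,1)$, there is a periodic frame $\mathcal F^*$ with*

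$$O\!\left(\kappa q\,\varepsilon^{-3}\ell^{12}\mu^2\right) \tag{7}$$

*slots per link such that, for all $\kappa$-admissible capacities and all traffic matrices $D$,*

$$\tau(\mathcal F^*,D)\le(1+\varepsilon)\,\tau_q(D). \tag{8}$$

*Both sides are evaluated with the actual capacities.*

*Proof.* We may assume $T_0\ge1$. Set

$$\eta\triangleq\frac\varepsilon8,\qquad \Delta\triangleq\frac{\eta^3}{2\kappa qT_0},\qquad \zeta\triangleq\frac\Delta\eta,\qquad P\triangleq\left\lceil\frac{1+\eta}\Delta\right\rceil. \tag{9}$$

The frame $\mathcal F^*$ has periods $0,\dots,P-1$. Each consists of a *plain slot* of length $\Delta/(1-2\eta)$ on all links, followed by an *express phase*, which is $\mathcal F_0$ scaled to length $\eta\Delta$. There are at most $P(S_0+1)$ slots per link, which gives (7). The total length is at most $(1+2\eta)(1+4\eta)\le1+\varepsilon$.

By scaling, it suffices to show that $\mathcal F^*$ delivers every $D$ that is delivered by a frame of length $1$ with $q$ slots per link. Fix such a frame and its routes. Call a slot *long* if its length exceeds $\zeta$, and *short* otherwise.

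For each route, draw a delay $u$ uniformly from $[0,\eta]$ and give each step a time stamp:

- A step in a short slot $[a,b]$ gets the stamp $a+u$.
- A step in a long slot $[a,b]$ gets the stamp $x+u$, with $x$ drawn independently and uniformly from $[a+\Delta,b-\Delta]$.

Assign the step to period $p$ if its stamp lies in $[p\Delta,(p+1)\Delta)$. Divide the weight of the route among the finitely many outcomes according to their probabilities, so that expected loads become actual loads.

Stamps increase along a route, and the stamp of a long step differs from all others by at least $\Delta$. Within one period, a route therefore has no step, one long step, or one run of consecutive short steps. It suffices to carry out each of these within its period.

*Long steps.* On a link of actual capacity $c$, a long slot $I$ spreads a weight of at most $c|I|$ over an interval of length $|I|-2\Delta\ge(1-2\eta)|I|$. These intervals are disjoint for different slots. The stamps thus have weighted density at most $c/(1-2\eta)$, and adding the independent delay preserves this bound. Hence the long steps of each period fit in its plain slot.

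*Short steps.* The slots of a run have total length at most $\Delta+\zeta\le2\zeta$. Label a step in slot $I$ by $|I|/(2\zeta)$, so that the labels of a run sum to at most $1$.

On a link of $e$, there are at most $q$ slots with label at most $a$, and each carries at most $2\zeta aC_e$. A share of at most $\Delta/\eta$ of this weight falls in a given period. The runs of one period therefore form an $\alpha$-light system with

$$\alpha=\frac{2q\zeta\Delta}\eta=\frac{2q\Delta^2}{\eta^2}=\frac{\eta\Delta}{\kappa T_0}. \tag{10}$$

The express phase is $\mathcal F_0$ scaled by $\eta\Delta/T_0$, and the actual capacities are at least $C_e/\kappa$. By Lemma 4, it serves this system. □

The frame also allows one transmission to serve several destinations. We use the multicast theorem [22]: in an acyclic network, a source can send a common file to a set of sinks if its size is below the maximum flow to each sink. Random linear coding achieves this with probability tending to $1$ as the field size grows [23]. Coefficient overhead is neglected, in keeping with infinite divisibility.

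**Corollary 1.** *For all $\kappa$-admissible capacities, every source $s$, and every destination set $B$, the infimum latency of a coded multicast of a unit file over $\mathcal F^*$ is at most $(1+\varepsilon)\max_{t\in B}\tau_q(s,t)$.*

*Proof.* Form the time-expanded network, with an arc for every slot and arcs of unlimited capacity for storage. It is acyclic, and its paths are the routes. By (8), for every frame length above the stated value, the maximum flow to each destination exceeds $1$. The multicast theorem now applies. □

In the benchmark of Corollary 1, each destination has the entire network to itself and chooses its own frame. With random linear coding over $\mathcal F^*$, a relay needs only the frame length, its own slots, and the capacities of its own links.

### D. Discussion of Computational Complexity

The proofs are constructive. Building $\mathcal F_0$ takes an expected number of eigenvector computations, Laplacian solves, path decompositions, and elementary steps that is polynomial in $|E|$ and $\mu$, in exact arithmetic. This is done once for all $q$, $\kappa$, and $\varepsilon$.

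For several simultaneous flows, the routes still depend on $D$ and on the actual capacities. They are found by a multicommodity-flow linear program on the time-expanded network.

## IV. Performance Gain by Global Allocation

### A. Gain–Complexity Trade-off

We measure the gain of global allocation over the best fixed frame by

$$\rho(q,Q)\triangleq\inf_{\mathcal F}\ \sup_{D\ne0}\ \frac{\tau(\mathcal F,D)}{\tau_q(D)}, \tag{11}$$

where $\mathcal F$ has at most $Q$ slots per link. Theorem 1 gives $\rho\le1+\varepsilon$ once $Q/q$ is a suitable polylogarithm. A constant ratio $Q/q$ does not suffice.

**Theorem 2.** *For every $q$, there are arbitrarily large networks with unit capacities and maximum degree $4$ in which, for all $Q$,*

$$\rho(q,Q)=\Omega\!\left(\frac{q\log n}Q\right). \tag{12}$$

*This holds even if the traffic is a single file from a fixed source.*

The proof is in Appendix C.

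Hence, among unit-capacity networks of bounded degree, the worst-case ratio $Q/q$ needed for a fixed gain $1+\varepsilon$ lies between $\Omega(\log n)$ and $O(\log^{14}n)$.

### B. An Explicit Expression for the Latency

With unlimited fractions, latency is governed by cuts up to a logarithmic factor [20]. With few fractions, their role is taken by the generalized eigenvalue

$$\lambda(D)\triangleq\max_{\phi\text{ nonconstant}}\frac{\sum_{s,t}D(s,t)(\phi(s)-\phi(t))^2}{\mathcal E(\phi)}. \tag{13}$$

For one unit file, this is $R(s,t)$.

**Theorem 3.** *With the nominal capacities, every nonzero traffic matrix satisfies*

$$\tau_q(D)\ge\frac{\lambda(D)}{2q}\quad\text{for all }q,\qquad \tau(\mathcal F_0,D)=O\!\left(\ell^{11}\mu^2\lambda(D)\right). \tag{14}$$

The proof is in Appendix D.

Since $\mathcal F_0$ has $S_0=O(\ell^3\mu)$ slots per link, both $\tau(\mathcal F_0,D)$ and $\tau_{S_0}(D)$ equal $\lambda(D)$ up to factors polynomial in $\mu$.

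## V. Latency with Nakagami-$m$ Fading

Let both links of edge $e$ have mean signal-to-noise ratio $\xi_e>0$. Each link has capacity $\log_2(1+g\xi_e)$, where its gain $g$ is gamma distributed with shape $M$ and mean $1$. The gains are constant during the transfer and may be dependent across links.

**Proposition 1.** *Let $\delta\in(0,1)$, $r\triangleq(4|E|/\delta)^{1/M}$, and $\kappa\triangleq2\mathrm e\,r\ln(2r)$. There is a frame, chosen without knowledge of the gains and with the slot count (7), such that with probability at least $1-\delta$, (8) and Corollary 1 hold for all traffic simultaneously.*

*Proof.* Chernoff's bound gives $\mathbb P(g\le a)\le(\mathrm ea)^M$ and $\mathbb P(g\ge b)\le(2\mathrm e^{-b/2})^M$. For $a=1/(\mathrm er)$ and $b=2\ln(2r)$, both bounds equal $\delta/(4|E|)$. Hence all $2|E|$ gains lie in $[a,b]$ with probability at least $1-\delta$.

Since $a\le1\le b$, concavity then places every capacity between $a\log_2(1+\xi_e)$ and $b\log_2(1+\xi_e)$. Apply Theorem 1 with $C_e=b\log_2(1+\xi_e)$. □

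For weak fading with $M\ge\ln(4|E|/\delta)$, we have $\kappa<26$. For fixed $M$ and $\delta$, $\kappa$ grows as $|E|^{1/M}\log|E|$, so the slot count is then no longer polylogarithmic.

## VI. Conclusions

In bidirectional store-and-forward networks with bounded capacity uncertainty, transmission times need not be adapted to the traffic or the channels, apart from a common time scale. One periodic frame, with polylogarithmically more slots, comes within $1+\varepsilon$ of every tailored routing schedule, and a logarithmic increase is necessary.

The constants and exponents are large, so this is a scaling result and not yet a practical design. The best exponent, the necessity of the dependence on $\Gamma$, and the case of one-way links remain open.

## APPENDIX A: PROOF OF LEMMA 2

We may assume $|X|\ge2$. By (4), the subgraph induced by $X$ is connected.

*Step 1: sweeps are short.* Let $b$ sum to zero on $X$, with $|b|\le2w$, and solve $L_X\phi=b$. Let $t$ be at least a $w$-median of $\phi$, let $h\triangleq8/\gamma$, and put $y\triangleq\min\{(\phi-t)^+,h\}$. Since $y$ is a nondecreasing $1$-Lipschitz function of $\phi$,

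$$\mathcal E_X(y)\le y^{\mathsf T}L_X\phi=y^{\mathsf T}b\le2h\,w(\phi>t).$$

Also $w(y=0)\ge w(y=h)$, so (4) gives $\mathcal E_X(y)\ge\frac12\gamma h^2w(\phi\ge t+h)$. Therefore

$$w(\phi\ge t+h)\le\tfrac12\,w(\phi>t).$$

After $\ell$ such steps from the median, the remaining weight is at most $3n\nu/2^\ell<\nu$, so no node remains. The same holds for $-\phi$. The sweep thus has length at most $16\ell/\gamma$.

*Step 2: mixing.* Place $2\lceil w(v)/\nu\rceil$ tokens at node $v$, each holding an amount $\nu$ of data. The number $N$ of tokens is even and at most $8n$.

Given a split of the tokens into halves $A$ and $B$, let $b(v)$ be $\nu/2$ times the number of $B$-tokens minus the number of $A$-tokens at $v$. Then $|b|\le2w$. The sweep from Step 1, together with free transfers within nodes, moves $\nu/2$ out of each $A$-token and into each $B$-token.

Write the amount moved from $i$ to $j$ as $\nu M_{ij}/2$, so that $(M_{ij})$ is doubly stochastic. The sweep of $-\phi$ uses the opposite links and simultaneously moves the same amounts back. We call this a *round*. It uses at most one slot per link.

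Let $p_i\in\mathbb R^N$ be the distribution of the origins of the data in token $i$. Each token sends proportional samples of its contents. A round thus replaces $p_i$ by $\frac12(p_i+\sum_jM_{ij}p_j)$ for $i\in A$, and symmetrically for $B$. The mean of the $p_i$ remains the uniform vector $\bar p$. By convexity, $\Psi\triangleq\sum_i\|p_i-\bar p\|^2$ decreases by at least

$$\tfrac12\sum_{i\in A,\,j\in B}M_{ij}\|p_i-p_j\|^2. \tag{15}$$

To choose the split, draw $\sigma$ uniformly from $\{\pm1\}^N$ and set $x_i\triangleq\langle p_i-\bar p,\sigma\rangle$. The sum $\sum_ix_i^2$ has mean $\Psi$ and is at most $N\Psi$. It is therefore at least $\Psi/2$ with probability at least $1/(2N)$. By Hoeffding's inequality,

$$(x_i-x_j)^2\le10\ln N\,\|p_i-p_j\|^2$$

holds for all pairs, except with probability at most $N^{-3}\le1/(4N)$. Fix $\sigma$ with both properties, and split the tokens at a median $a$ of the $x_i$. Since $\sum_ix_i=0$,

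$$\sum_{i\in A,\,j\in B}M_{ij}(x_i-x_j)^2\ge\sum_i(x_i-a)^2\ge\sum_ix_i^2\ge\Psi/2.$$

Thus (15) is at least $\Psi/(40\ln N)$. Initially $\Psi=N-1$, so after $O(\ell^2)$ rounds $\Psi\le1/(4N^2)$. Every entry of every $p_i$ is then at least $1/(2N)$.

*Step 3: delivery.* These rounds simultaneously provide routes of weight at least $w(v)/N$ from every node $v$ to every token. Append their time reversal, on the opposite links. It provides the same weights from every token to every node. Now send $D(s,t)/N$ through each token. □

## APPENDIX B: PROOF OF LEMMA 3

*Step 1: a cheap separating function.* Suppose $X$ violates (4). We find $\phi:X\to[0,1]$ with

$$\mathcal E_X(\phi)<12\gamma\min\{w(\phi=0),\,w(\phi=1)\}. \tag{16}$$

Subtract a $w$-median from a violating function. The energies of its positive and negative parts sum to at most its own energy. One of these parts, $y\ge0$, therefore satisfies $\mathcal E_X(y)<\gamma\sum_vw(v)y(v)^2$ and vanishes on at least half of the weight.

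Use Maz'ya's dyadic truncations $\phi_k\triangleq\min\{(2^{-k}y-1)^+,1\}$, $k\in\mathbb Z$. Since $\sum_k2^k\nabla\phi_k=\nabla y$, and $\phi_k=1$ exactly when $y\ge2^{k+1}$,

$$\sum_k4^k\mathcal E_X(\phi_k)\le\mathcal E_X(y),\qquad \sum_k4^kw(\phi_k=1)\ge\frac1{12}\sum_vw(v)y(v)^2.$$

Also $w(\phi_k=1)\le w(\phi_k=0)$. Some $\phi_k$ thus satisfies (16).

*Step 2: splitting.* Start with $z=0$, with $\ell$ copies of the partition $\{V\}$, and with a penalty $\omega(v)=1$ at every node. The weights $d'$ and $w$ always follow the current $z$ through (5). Step 3 will show that $\omega(V)\le2n$ throughout.

While some part $X$ of some partition violates (4), take $\phi$ from (16). Cut $[0,1]$ into $5\ell^3$ equal open intervals, called *slabs*. For a slab, let $\omega^-$, $\omega^0$, and $\omega^+$ be the total penalties of the nodes of $X$ whose $\phi$-values lie below, inside, and above it. By (16), $\omega^\pm\ge1$.

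Call the slab *good* if $\omega^0\le\beta\min\{\omega^-,\omega^+\}$, where $\beta\triangleq1/(2\ell^2)$. Passing a slab with $\omega^0>\beta\omega^-$ multiplies $\omega^-$ by more than $1+\beta$. There are thus at most $\log_2(2n)/\beta\le2\ell^3$ such slabs, and likewise for $\omega^+$. At least $\ell^3$ slabs are good.

The truncations of $\phi$ to the slabs have total energy at most $\mathcal E_X(\phi)$. Choose a good slab whose truncation has energy at most $\mathcal E_X(\phi)/\ell^3$. Subtract the center of the slab from this truncation and multiply by $30\ell^3$. The resulting function $\psi$ equals $-3$ below the slab and $3$ above it, and

$$\mathcal E_X(\psi)\le900\,\ell^3\mathcal E_X(\phi). \tag{17}$$

Now make three updates:

- Split $X$ into $\{\psi\le0\}$ and $\{\psi>0\}$ in this partition.
- Replace $z_e$ by $\max\{z_e,\nabla\psi(e)\}$ for each edge inside $X$.
- Double the penalty of each node of $X$ inside the slab.

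Both new parts are nonempty, so the process ends after at most $\ell(n-1)$ splits. Property (ii) then holds.

*Step 3: accounting.* In a split, let $Y$ be the new part with fewer nodes, breaking ties arbitrarily. It contains either all nodes below the slab or all nodes above it. The split therefore increases $\omega(V)$ by at most $\beta\omega(Y)$. By (16) and (17), it increases $d'(V)=2\sum_eC_ez_e^2$ by at most $21600\,\ell^3\gamma\,w(Y)$.

A node belongs to $Y$ at most $\log_2n$ times per partition, and hence at most $\ell^2$ times in all. Both $\omega$ and $w$ only increase. After every split, their current values thus satisfy

$$\omega(V)\le n+\beta\ell^2\omega(V),\qquad d'(V)\le21600\,\ell^5\gamma\,w(V)\le\tfrac15\big(2d(V)+d'(V)\big).$$

The first inequality gives $\omega(V)\le2n$, as needed for the next split. The second gives (i).

*Step 4: the remaining properties.* Fix a node $v$. Since $\omega(v)\le2n<2^\ell$, there is a partition in which $v$ was never inside a chosen slab.

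Consider a walk from $v$ whose final $z$-length is less than $3$. If the walk lies in a part of this partition that is being split, then $\psi(v)=\pm3$, and $\nabla\psi\le z$ along the walk. Hence $\psi$ keeps its sign on the walk, and the walk stays in the part of $v$. Induction over the splits proves (iii).

Finally, the Cauchy–Schwarz inequality along a path gives $\mathcal E(\phi)\ge(C_{\min}/n)(\max\phi-\min\phi)^2$. Initially $w(V)=2d(V)$. If $d(V)\le C_{\min}/n$, then $V$ already satisfies (4), and no split occurs. This proves (iv). □

## APPENDIX C: PROOF OF THEOREM 2

Take the $L\times L$ torus with $L\ge\max\{8,q\}$, and replace each edge by a path of $q$ unit-capacity edges. Then $n\le2L^3$. Fix a torus node $s$.

*Tailored frames.* In the original torus, $R(s,t)=O(\log L)$ [24], and the unit current is at most $1$ on every edge. After subdivision, the sweep carrying an amount $1/q$ has length $O(\log L)$ and slots of length at most $1/q$. Taking $q$ copies, shifted by multiples of $1/q$, gives $\tau_q(s,t)=O(\log L)$ for every torus node $t\ne s$.

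*A common frame.* Let $B$ be the set of torus nodes at $\ell_\infty$-distance greater than $L/4$ from $s$, so that $|B|\ge L^2/2$. Suppose a frame of length $1$, with $Q$ slots per link, can deliver an amount $F$ to each $t\in B$ separately. Let $x_I^t\le|I|$ be the corresponding load of slot $I$. Every route lasts at most $1$, so $\sum_Ix_I^t|I|\le F$.

For integers $1\le r\le L/4$ and $1\le i\le q$, consider the subdivided edges entering the square of radius $r$ around $t$. Their $i$-th inward links form a cut that carries at least $F$. For fixed $t$, these cuts are disjoint. For any $u>0$,

$$x_I^t|I|\ge\frac ur\,x_I^t-\frac ur\,|I|\,\mathbf 1\{|I|\le u/r\}. \tag{18}$$

Sum (18) over the slots of these cuts and average over $t\in B$. A link lies in a cut of radius $r$ for at most $2r+1\le3r$ centers $t$. Before division by $|B|$, each slot therefore contributes at most $\sum_{r\le u/|I|}3u|I|\le3u^2$ to the negative terms. There are at most $4qL^2Q$ slots. With $H\triangleq\sum_{r\le L/4}1/r$, we obtain

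$$F\ge quHF-24qQu^2.$$

Choosing $u=2/(qH)$ gives $F\le96Q/(qH^2)$. Some destination thus has latency $\Omega(q\log^2L/Q)$, and (12) follows. □

## APPENDIX D: PROOF OF THEOREM 3

For the lower bound, sum (3) over all routes. Each edge has at most $2q$ slots, so the numerator in (13) is at most $2qT\mathcal E(\phi)$.

For the upper bound, normalize $\lambda(D)=1$. By Lemma 4 and scaling, it suffices to realize $D$ by an $O(\ell^2\mu)$-light system.

Indicators of single nodes in (13) show that $\sum_{s,t}D(s,t)\le\sum_eC_e$. Send the entries smaller than $C_{\min}/n^3$ along arbitrary simple paths, with all labels $1/n$. This system is $1$-light. From now on, $D$ denotes the remaining entries.

Allow the labels $1,\frac12,\dots,a_0$, where $a_0\le1/(2n)$ is a power of two. Consider the linear program that routes $D$ on labeled simple paths with label sum at most $1$. It minimizes $\alpha$ subject to a weight of at most $\alpha C_ea$ on each edge $e$ with each label $a$. Its solution is $2\alpha$-light.

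By duality, there are prices $y(e,a)\ge0$ with

$$\sum_{e,a}C_e\,a\,y(e,a)\le1,\qquad \alpha=\sum_{s,t}D(s,t)\pi(s,t),$$

where $\pi(s,t)$ is the least price of an allowed labeled path.

Fix $p>0$. Let $z_e$ be the smallest label $a$ with $y(e,a)<pa$, and let $z_e=2$ if there is none. A simple path of $z$-length at most $1$, labeled by $z$, has price less than $p$.

Put $z'_e=z_e$ if $z_e>a_0$, and $z'_e=0$ otherwise. Pairs with $\pi\ge p$ then have $z'$-distance greater than $1/2$. If $z_e>a_0$, minimality gives $y(e,z_e/2)\ge pz_e/2$. Hence $\sum_eC_e(z'_e)^2\le4/p$.

By Bourgain's theorem [21], every pseudometric on $n$ points has a map into Euclidean space that expands no distance and contracts each by a factor of at most $O(\log n)$. Apply it to the $z'$-distance, and use (13) for each coordinate. This gives

$$p\sum_{\pi(s,t)\ge p}D(s,t)=O(\ell^2). \tag{19}$$

List the positive entries as $D_1,D_2,\dots$ in order of decreasing $\pi$. By (19),

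$$\alpha\le O(\ell^2)\sum_i\frac{D_i}{D_1+\dots+D_i}\le O(\ell^2)\big(1+\ln(n^3\Gamma)\big)=O(\ell^2\mu).\qquad\square$$
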